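# Short Proofs of Myopic Optimality for Polymatroid Optimization with Testing under Equal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker maximizes $\sum_i W_ix_i$ over a polymatroid or over its base polytope. The coefficients $W_i$ are independent, with known distributions and a common finite mean, and each can be revealed beforehand at a price $c>0$. The thesis of Attias (2016) shows that looking one test ahead is optimal in three senses:

1. For every polymatroid, it decides correctly when to stop.
2. For maximum spanning tree with i.i.d. weights, it also decides correctly what to test.
3. The same holds for symmetric polymatroids whose coefficients form a chain in the convex order, with ties resolved by that order.

We give short proofs of all three statements at full strength. We replace the testing problem by one in which everything is tested and each test earns the positive part of its myopic gain. The first statement is then immediate, the second is a telescoping sum, and the third is a swap of two consecutive tests.

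The thesis also asserts that a threshold policy is optimal for selecting one of $N$ alternatives with equal means. We show that this is false as stated, already for $N=2$. We prove it under the extra assumption that the last alternative in the policy's order has the largest lower testing threshold.

## 1 Introduction

Information about an uncertain objective can often be bought before a solution is chosen. A firm choosing $K$ projects may first commission studies of some of them, and a network designer may survey some links before fixing a spanning tree. Attias (2016), in work partly joint with Shaposhnik (see also Shaposhnik (2016)), models such situations as *linear optimization over a polymatroid with testing* (LOPT). A policy tests coefficients one at a time, pays $c$ per test, and finally returns a feasible solution. It aims to maximize the expected value of that solution less the payments.

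**Myopic Gains.** The *myopic gain* of a coefficient is the expected advantage of testing it and then stopping over stopping at once. The main theorems of the thesis identify settings in which these gains determine an optimal policy.

**Removing the Stopping Decision.** Comparing two testing orders directly is awkward, because they may stop at different times. We instead let every policy run until all coefficients are tested, and credit each test with the positive part of its gain. Under equal means, gains never increase, so this extension adds nothing to a policy that stopped when no gain was positive. Two orders that differ by a swap of consecutive tests now reach the same state, and only two terms need to be compared.

### 1.1 Our Results

Throughout, the coefficients are independent with a common finite mean, and all tests have the same cost. The only outside result we use is the optimality of the greedy algorithm on a polymatroid.

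**Stopping.** For every polymatroid, stopping is optimal exactly when no gain is positive (Theorem 2.4, which is Theorem 3.11 of the thesis).

**Maximum Spanning Tree.** For a matroid with i.i.d. weights, it is optimal to test *any* element of positive gain until none remains (Theorem 2.7). This contains Theorem 3.17 of the thesis, with arbitrary tie-breaking. The proof needs no case analysis of how the tree changes.

**Symmetric LOPTs.** For a symmetric polymatroid with coefficients in convex order, it is optimal to test in decreasing convex order while the gain is positive (Theorem 2.9, which is Theorem 3.30 of the thesis). The original argument has five steps. They include an auxiliary policy, a decomposition of finitely supported distributions into local spreads, and a convexity computation on three intervals. We replace them by Lemma 2.8, which needs no assumption on the supports.

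**Selection.** Theorem 2.13 of the thesis cannot be proved as stated: Example 3.1 refutes it. Theorem 3.2 proves it when the last alternative has the largest lower threshold.

### 1.2 Related Work

Selection with testing is the nonobligatory-inspection variant of the Pandora's box problem of Weitzman (1979). It has been studied by Guha et al. (2008), Attias et al. (2017) and Doval (2018), and is NP-hard in general (Fu et al., 2023). Doval shows that Weitzman's order can fail and gives sufficient conditions for it to be optimal. We claim no priority for either phenomenon; Section 3 serves to settle the particular statement made in the thesis. For several selections with arbitrary means, Chawla et al. (2024) and Beyhaghi et al. (2026) give approximation algorithms. We know of no proofs of the three polymatroid theorems other than the original ones.

Several of our ingredients are borrowed. That gains never increase is Corollary 3.9 of the thesis, which we reprove. Deducing a stopping rule from this is the classical monotone case of Chow and Robbins (1961).

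Truncating values to absorb testing costs appears in Kleinberg et al. (2016), and for combinatorial constraints in Singla (2018). The two-sided truncation of Section 2.4 is the surrogate price of Scully and Doval (2024), who use it to bound the optimum. We show that for matroids with i.i.d. weights their bound is attained, by every policy that follows positive gains.

Interchange arguments go back to Weitzman. The closest relatives of Section 2.5 are Theorem 3 of Olszewski and Weber (2015) and the regret comparison of Choi (2026). The former treats certain symmetric submodular utilities whose reservation values keep a fixed order. There an unopened box counts as the lowest possible prize, whereas here a test can move a coefficient in either direction. Choi sums one-step gains and compares two first inspections through a kernel that is symmetric in the two options. Our function $m$ plays a similar role.

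What we add is the reduction to positive parts of gains and the two-sided swap in Lemma 2.8.

## 2 Linear Optimization over a Polymatroid with Testing

We set up the model in Section 2.1 and prove one identity for gains in Section 2.2. Section 2.3 removes the stopping decision. Sections 2.4 and 2.5, which are independent of each other, treat the testing order.

### 2.1 Problem Formulation

Let $f$ be a normalized, non-decreasing, submodular function on the subsets of $[N]$. The feasible region $P$ is either the polymatroid

$$P_f=\Big\{x\ge 0:\ \sum_{k\in S}x_k\le f(S)\text{ for all }S\subseteq[N]\Big\}$$

or its base polytope $B_f=\{x\in P_f:\sum_k x_k=f([N])\}$. Spanning trees of a connected graph correspond to $B_f$ with $f$ the graphic rank function. For $w\in\mathbb R^N$ put $\varphi(w)=\max_{x\in P}w\cdot x$. This function is convex and Lipschitz.

The coefficients $W_1,\dots,W_N$ are independent and integrable, with mean $\mu$. A *state* consists of a set $U$ of untested indices and a vector $w$. This vector holds the observed values outside $U$ and equals $\mu$ on $U$. By linearity and independence, stopping is worth $\varphi(w)$. The results of this section hold from any starting state, with arbitrary real values outside $U$.

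Write $w[j\to y]$ for $w$ with coordinate $j$ replaced by $y$, and $z^+=\max\{z,0\}$. When $w_j=\mu$, the myopic gain of $j$ is

$$\Delta_j(w)=\mathbb E\,\varphi(w[j\to W_j])-\varphi(w)-c .$$

The greedy theorem of Edmonds (1970) says the following. Sort the coordinates by non-increasing weight, and give each its marginal $f$-value with respect to its predecessors. The resulting vector is optimal over $B_f$. It is optimal over $P_f$ once the coordinates of nonpositive weight are set to zero. Summation by parts gives the level-set formula (Lovász, 1983)

$$\varphi(w')-\varphi(w)=\int_{t_0}^{\infty}\Big(f(\{k:w'_k>t\})-f(\{k:w_k>t\})\Big)\,dt,$$

where $t_0=0$ for $P_f$ and $t_0=-\infty$ for $B_f$.

We need it only for a change in one coordinate. With $S_t=\{k\ne j:w_k>t\}$, define

$$d_j(w,t)=\mathbf 1[t>t_0]\,\big(f(S_t+j)-f(S_t)\big).$$

If $w_j=\mu$, then

$$\varphi(w[j\to y])-\varphi(w)=\int_\mu^y d_j(w,t)\,dt, \tag{1}$$

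where $\int_\mu^y=-\int_y^\mu$ for $y<\mu$.

### 2.2 How One Test Affects Another

Let $\langle x\rangle$ denote the closed segment with endpoints $\mu$ and $x$.

**Lemma 2.1.** *Let $i\ne j$ and $w_i=w_j=\mu$. There is a bounded function $\kappa\ge0$ such that, with*

$$m(x,y)=\int_{\langle x\rangle\cap\langle y\rangle}\kappa(t)\,dt,$$

*we have, for all real $x$ and $y$,*

$$\Delta_j(w[i\to x])=\Delta_j(w)-\mathbb E\,m(x,W_j),\qquad \Delta_i(w[j\to y])=\Delta_i(w)-\mathbb E\,m(W_i,y). \tag{2}$$

*In particular, $\Delta_j(w[i\to x])$ is continuous in $x$ and does not increase as $x$ moves away from $\mu$. Thus a test never increases the gain of another coefficient.*

*Proof.* Let $R_t=\{k\ne i,j:w_k>t\}$ and

$$\kappa(t)=\mathbf 1[t>t_0]\,\big(f(R_t+i)+f(R_t+j)-f(R_t)-f(R_t+i+j)\big).$$

This is bounded, symmetric in $i$ and $j$, and nonnegative by submodularity. By the definition of $d_j$,

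$$d_j(w[i\to x],t)=d_j(w,t)-\kappa(t)\big(\mathbf 1[x>t]-\mathbf 1[\mu>t]\big).$$

The last bracket is $1$ on $[\mu,x)$, is $-1$ on $[x,\mu)$, and is $0$ elsewhere. Integrating from $\mu$ to $y$ therefore gives

$$\int_\mu^y d_j(w[i\to x],t)\,dt=\int_\mu^y d_j(w,t)\,dt-m(x,y).$$

Set $y=W_j$, take expectations and use (1). This proves the first identity, and the second follows by symmetry. The last assertions hold because $m(x,y)$ is Lipschitz in $x$ and grows with the segment $\langle x\rangle$. ∎

### 2.3 An Optimal Stopping Rule under Equal Means

Fix a starting state $(U,w^0)$ and let $n=|U|$. For a given policy, let $i_s$ be the index tested at step $s$, and $w^s$ the vector after that test.

**Definition 2.2.** A *schedule* is a policy, possibly adaptive, that tests all of $U$. Its *score* is

$$\mathbb E\sum_{s=1}^{n}\Delta_{i_s}(w^{s-1})^+ .$$

A *completion* of a policy is a schedule that agrees with it until it stops. A policy is *regular* if it tests only coefficients of positive gain and stops only when no untested coefficient has positive gain.

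**Lemma 2.3.** *The expected profit of a policy is at most $\varphi(w^0)$ plus the score of any of its completions, with equality if the policy is regular. Hence a regular policy is optimal if one of its completions has maximum score among all schedules.*

*Proof.* If the policy makes $T$ tests, its expected profit is

$$\mathbb E\big[\varphi(w^T)-cT\big]=\varphi(w^0)+\mathbb E\sum_{s=1}^T\big(\varphi(w^s)-\varphi(w^{s-1})-c\big)=\varphi(w^0)+\mathbb E\sum_{s=1}^T\Delta_{i_s}(w^{s-1}).$$

For the second equality, condition each term on the history up to the choice of $i_s$. Taking positive parts and adding the remaining steps of a completion can only increase the sum.

For a regular policy, the first $T$ gains are positive. All gains are nonpositive when it stops, and they stay so by Lemma 2.1. So neither operation changes the sum. ∎

**Theorem 2.4 (Stopping Rule).** *In an LOPT with equal means, stopping at a state $(U,w)$ is optimal if and only if $\Delta_j(w)\le0$ for all $j\in U$.*

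*Proof.* If some gain is positive, making that one test beats stopping. Otherwise every schedule has score zero by Lemma 2.1, and Lemma 2.3 shows that no policy beats $\varphi(w)$. ∎

### 2.4 An Optimal Policy for MST with Testing

In this section $f$ is the rank function of a matroid. We show that with i.i.d. weights all schedules have the same score.

Following the thesis, define the *testing thresholds* of $W_j$ by

$$\mathbb E(W_j-\theta_j^+)^+=c=\mathbb E(\theta_j^--W_j)^+ .$$

They exist and are unique, because each expectation is continuous in the threshold, strictly monotone where positive, and has limits $0$ and $\infty$.

Since $\mathbb E(W_j-\mu)^+=\mathbb E(\mu-W_j)^+$, either $\theta_j^-<\mu<\theta_j^+$ or $\theta_j^+\le\mu\le\theta_j^-$. Put $I_j=[\theta_j^-,\theta_j^+]$ in the first case and $I_j=\{\mu\}$ in the second. Let $\overline W_j$ be the point of $I_j$ nearest to $W_j$. Let $\overline w$ be obtained from $w$ by truncating each $w_k$ to $I_k$ in the same way.

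For a matroid, $d_j(w,t)$ takes values in $\{0,1\}$, and it is non-decreasing in $t$ by submodularity. So for almost every $t$ it equals $\mathbf 1[t>\tau_j(w)]$, for some $\tau_j(w)\in[-\infty,\infty]$.

**Lemma 2.5.** *Let $f$ be a matroid rank function and $w_j=\mu$. Then $\Delta_j(w)>0$ if and only if $\theta_j^-<\tau_j(w)<\theta_j^+$. Moreover,*

$$\Delta_j(w)^+=\mathbb E\,\varphi(w[j\to\overline W_j])-\varphi(w). \tag{3}$$

*Proof.* Write $\tau=\tau_j(w)$. For any random variable $X$ with mean $\mu$, equation (1) gives

$$\mathbb E\,\varphi(w[j\to X])-\varphi(w)=\mathbb E\int_\mu^X\mathbf 1[t>\tau]\,dt=\min\big\{\mathbb E(X-\tau)^+,\ \mathbb E(\tau-X)^+\big\}. \tag{4}$$

For finite $\tau$ the last two expressions both equal $\mathbb E(X-\tau)^+-(\mu-\tau)^+$, and for $\tau=\pm\infty$ both are zero. Taking $X=W_j$ proves the first claim.

If $I_j=\{\mu\}$, both sides of (3) vanish. Otherwise

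$$\overline W_j=W_j-(W_j-\theta_j^+)^++(\theta_j^--W_j)^+$$

has mean $\mu$, so (4) applies to it. If $\tau\notin(\theta_j^-,\theta_j^+)$, both sides of (3) again vanish. If $\tau$ lies in this interval, replacing $W_j$ by $\overline W_j$ lowers each of the two terms in the minimum by exactly $c$. ∎

**Corollary 2.6.** *If $f$ is a matroid rank function, then every schedule satisfies*

$$\mathbb E\sum_{s=1}^n\Delta_{i_s}\big(\overline{w^{s-1}}\big)^+=\mathbb E\,\varphi\big(\overline{w^n}\big)-\varphi\big(\overline{w^0}\big),$$

*and the right-hand side does not depend on the schedule.*

*Proof.* By (3), the $s$-th term has the same expectation as $\varphi(\overline{w^s})-\varphi(\overline{w^{s-1}})$, so the sum telescopes. The final vector $w^n$ has all values revealed, whatever the order. ∎

**Theorem 2.7.** *Suppose that $f$ is a matroid rank function and the coefficients are i.i.d. Then every regular policy is optimal. In particular, for MST with testing and i.i.d. weights, it is optimal to test an edge of highest positive gain, breaking ties arbitrarily, and to stop when no gain is positive.*

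*Proof.* All the intervals $I_k$ equal one interval $I$. By (3) and (1),

$$\Delta_j(w)^+=\mathbb E\int_\mu^{\overline W_j}d_j(w,t)\,dt,$$

which involves only levels $t\in I$. For $t$ interior to $I$, we have $w_k>t$ if and only if $\overline w_k>t$. Hence $\Delta_j(w)^+=\Delta_j(\overline w)^+$. By Corollary 2.6 all schedules have the same score, and Lemma 2.3 finishes the proof. ∎

When nothing has been tested at the start, the proof also identifies the optimal expected profit as $\mathbb E\,\varphi(\overline W_1,\dots,\overline W_N)$.

### 2.5 An Optimal Policy for Symmetric LOPTs under Convex Order

We return to a general polymatroid. The next lemma compares the scores of two tests made in the two possible orders.

**Lemma 2.8 (Swap).** *Let $i\neq j$ be untested at $w$, and put*

$$a(z)=\Delta_i(w[j\to z]),\qquad b(z)=\Delta_j(w[i\to z]).$$

*If $b(z)\le a(z)$ for all real $z$, then testing $i$ before $j$ scores at least as much as testing $j$ before $i$:*

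$$b(\mu)^++\mathbb E\,a(W_j)^+\ \le\ a(\mu)^++\mathbb E\,b(W_i)^+ .$$

*Proof.* If $b(\mu)\le0$, the left-hand side is at most $a(\mu)^+$, since $a$ is maximized at $\mu$. So assume $0<b(\mu)\le a(\mu)$.

By Lemma 2.1, $I=\{z:a(z)\ge0\}$ is a closed interval containing $\mu$, possibly unbounded. Let $\hat z$ be the point of $I$ nearest to $z$. If $z\notin I$, then $a(\hat z)=0$ by continuity, and so $b(\hat z)\le0$. Hence, for every $z$,

$$a(z)^+=a(\hat z)\qquad\text{and}\qquad b(\hat z)\le b(z)^+ .$$

Also $m(x,\hat y)=m(\hat x,y)$, because both integrate $\kappa$ over $\langle x\rangle\cap\langle y\rangle\cap I$. Using (2) twice, together with independence,

$$
\begin{aligned}
b(\mu)+\mathbb E\,a(W_j)^+&=b(\mu)+a(\mu)-\mathbb E\,m(W_i,\hat W_j)\\
&=a(\mu)+b(\mu)-\mathbb E\,m(\hat W_i,W_j)\\
&=a(\mu)+\mathbb E\,b(\hat W_i)\ \le\ a(\mu)+\mathbb E\,b(W_i)^+ .\qquad\blacksquare
\end{aligned}
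$$

An LOPT is *symmetric* if $P$ is invariant under permutations of the coordinates, as in the selection of $K$ out of $N$ alternatives. Then $\varphi$ is a symmetric function. We write $X\ge_{cx}Y$ if $\mathbb E\,g(X)\ge\mathbb E\,g(Y)$ for every convex $g$ for which the expectations exist.

**Theorem 2.9.** *Consider a symmetric LOPT with $W_1\ge_{cx}W_2\ge_{cx}\dots\ge_{cx}W_N$. At every state, the untested coefficient of smallest index has the highest gain. It is optimal to test it if this gain is positive, and to stop otherwise.*

This is the myopic policy of the thesis, including its rule for ties. The thesis numbers the coefficients in the opposite direction.

*Proof.* Let $i<j$ be untested at $w$, and fix $z$. By symmetry,

$$g(y)=\varphi(w[i\to y][j\to z])=\varphi(w[i\to z][j\to y]),$$

and $g$ is convex. Therefore

$$b(z)=\mathbb E\,g(W_j)-g(\mu)-c\ \le\ \mathbb E\,g(W_i)-g(\mu)-c=a(z).$$

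So Lemma 2.8 applies to every such pair. Taking $z=\mu$ gives $\Delta_j(w)\le\Delta_i(w)$, which proves the first claim and shows that the policy is regular.

By Lemma 2.3, it remains to show that testing all of $U$ in increasing order of index maximizes the score. We use induction on $|U|$, the case $|U|\le1$ being trivial. Let $i=\min U$, and take any schedule, whose first test is $j$, say. By induction we may assume that it continues in increasing order.

If $j=i$, we are done. Otherwise its first two tests are $j$ and then $i$. Swap them. The state after two tests is unchanged, and so are all later terms of the score. The first two terms do not decrease in total, by Lemma 2.8. The new schedule starts with $i$, which is the case already settled. ∎

## 3 Selection with Testing

Selecting one of $N$ alternatives is the case $P=B_f$ with $f(S)=\min\{1,|S|\}$. Here $\varphi(w)=\max_kw_k$ and $\tau_j(w)=\max_{k\ne j}w_k$, and we start with nothing tested. Number the alternatives so that $\theta_1^+\ge\dots\ge\theta_N^+$. Let $w_{\max}$ be the largest value observed so far, initially $-\infty$.

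The *threshold policy*, called Policy 1 in the thesis, tests $W_1,W_2,\dots$ in turn. It stops before testing $W_l$ if $\max\{w_{\max},\mu\}\ge\theta_l^+$, or if $l=N$ and $w_{\max}\le\theta_N^-$. Theorem 2.13 of the thesis asserts that this policy is optimal whenever the means are equal.

### 3.1 Equal Means Do Not Suffice

**Example 3.1.** Let $c=1$. Let $W_1$ be $8$ or $16$ with equal probabilities. Let $W_2$ be $15$ with probability $4/5$ and $0$ otherwise. Both means are $12$, and

$$(\theta_1^-,\theta_1^+)=(10,\ 14),\qquad(\theta_2^-,\theta_2^+)=(5,\ 13.75).$$

The threshold policy tests $W_1$. It stops on seeing $16$, and tests $W_2$ on seeing $8$. Its expected profit is

$$-1+\tfrac12\cdot16+\tfrac12\Big(-1+\tfrac45\cdot15+\tfrac15\cdot8\Big)=13.3 .$$

Instead, test $W_2$, keep it if it equals $15$, and otherwise take $W_1$ untested. This earns

$$-1+\tfrac45\cdot15+\tfrac15\cdot12=13.4 .$$

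The gap in the original argument is in its Lemma 2.12. After the first test, that proof applies a stopping rule that is valid only while at least two alternatives are untested. With a single alternative left, the lower threshold matters as well.

### 3.2 A Condition for Optimality of the Threshold Policy

**Theorem 3.2.** *Consider selection with equal means and $\theta_1^+\ge\dots\ge\theta_N^+$. The threshold policy is regular. If also $\theta_N^-\ge\theta_k^-$ for all $k$, then it is optimal, with expected profit $\mathbb E\max_k\overline W_k$.*

*Proof.* Before step $l<N$, every untested $j$ has $\tau_j=\max\{w_{\max},\mu\}\ge\mu$. By Lemma 2.5, its gain is positive exactly when this number is below $\theta_j^+$, and $\theta_l^+$ is the largest such threshold. Before step $N$ we have $\tau_N=w_{\max}$, and the policy tests exactly when $\theta_N^-<\tau_N<\theta_N^+$. So the policy is regular.

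Truncation moves coordinates toward $\mu$, so $\Delta_j(w)\le\Delta_j(\overline w)$ by Lemma 2.1. By Corollary 2.6, every schedule therefore has score at most $\mathbb E\max_k\overline W_k-\mu$. By Lemma 2.3, it suffices to show that the order $1,\dots,N$ attains this bound.

Let $w$ be the vector just before $W_j$ is tested in this order, and put $\tau=\tau_j(w)$ and $\tau'=\tau_j(\overline w)$. We check that $\Delta_j(w)^+=\Delta_j(\overline w)^+$.

- If $\tau'=\tau$, the two gains are equal by (4).
- If $\tau'<\tau$, a coordinate $k$ attaining $\tau$ was lowered by truncation. Then $k<j$, and $\tau>\tau'\ge\theta_k^+\ge\theta_j^+$.
- If $\tau'>\tau$, a coordinate $k$ attaining $\tau'$ was raised by truncation, so $\tau<\tau'=\min\{\theta_k^-,\mu\}$. Since $\tau<\mu$, no other coefficient is untested. Thus $j=N$, and $\tau<\tau'\le\theta_N^-$.

In the last two cases, both positive parts vanish by Lemma 2.5. ∎

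## 4 Concluding Remarks and Future Work

Under equal means, the three polymatroid theorems rest on two facts. One test lowers the gain of another by the expectation of a symmetric overlap integral, and the profit of a regular policy is the stopping value plus a score that involves no stopping decision.

We have not determined an optimal testing order for selection with equal means when the condition of Theorem 3.2 fails. It would also be interesting to find a natural class of polymatroids and distributions that contains the settings of both Theorem 2.7 and Theorem 2.9 and still has a myopic optimal policy.
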